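# Inductive Inference of All Infinite R.E. Languages from a Single Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Jain and Kinber, a learner sees only those elements of a language whose ranks belong to a fixed set, called a sampling. We construct one sampling from which one computable learner identifies every infinite recursively enumerable language up to a finite variant. This is impossible from complete positive data. The sampling may omit as few as $h(n)$ of the first $n$ ranks, for any recursive, nondecreasing, unbounded $h$. This rate is optimal, and such samplings exist in exactly the Turing degrees $\geq \mathbf{0}'$. We also answer a question of Jain and Kinber: learnability from all infinite recursive samplings does not imply learnability from all recursively enumerable ones. Finally, for sets of samplings with natural closure properties, we determine exactly when learnability extends from one set to another.

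**Keywords:** Inductive inference, samplings, positive data, Turing degrees.

## 1 Introduction

Suppose that the elements of an unknown language are shown to a learner in some order, and that after each element the learner proposes a grammar. In Gold's model [Gol67], the proposals must eventually settle on a grammar for the language. The main obstacle is that positive examples never contradict a conjecture which is too large. Even the infinite regular languages cannot be learnt, and it does not help to allow finitely many errors or a noncomputable learner.

Jain and Kinber [JK10] considered a teacher who presents only part of the language. A *sampling* is a set $A$ of natural numbers. If the target is $L=\{x_0<x_1<\cdots\}$, then the learner receives the $x_i$ with $i\in A$, in arbitrary order and without their ranks $i$. Its conjectures should eventually cover these data and stay inside $L$. The results of [JK10] mostly describe what is lost by sampling. For instance, for every infinite recursive sampling which omits some rank, there is a class learnable from complete data but not from that sampling.

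Our main result is that a suitable sampling removes Gold's obstacle altogether. There are a limit-recursive sampling $B$ and a computable learner which, on the $B$-sampling of *any* infinite recursively enumerable (r.e.) language, converges to a grammar for a finite variant of the whole language (Theorem 6). The class of all infinite r.e. languages is also learnable from $B$ under the behaviourally correct criterion of [JK10]. The learner uses no oracle, and $B$ may omit as few as, say, $\log\log n$ of the first $n$ ranks. The proof makes the omissions serve two purposes. They prevent the sampling of one language from being properly contained in that of another. They also let the learner read the halting problem from the data before it knows the target.

We show that the theorem is optimal in the rate of omissions, the Turing degree of the sampling, and the number of errors (Theorems 8 and 9).

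Earlier ways around Gold's obstacle restrict the order of presentation, as with primitive recursive texts [Gol67], or attach information to the examples, such as computational traces [PSV26, CKP26a]. The closest result is due to Charikar, Kleinberg and Pabbaraju [CKP26b]. They show that one additional bit per example suffices for any countable class of infinite languages. Their bits are chosen language by language, and their learners need not be computable. In our theorem nothing is attached, the omitted ranks are the same for all languages, and the learner is computable. If the omitted examples are marked instead of withheld, identification becomes exact (Corollary 7). When the omissions are chosen by an adversary, the situation is quite different; see [JK08, KW25].

We then turn to the extension problem of [JK10]: when does learnability from one natural set of samplings imply learnability from a larger one? Jain and Kinber obtained only negative results, and asked whether learnability from all infinite recursive samplings implies learnability from all r.e. samplings. We show that it does not (Theorem 11). For uniform explanatory learning of recursive languages, however, it does, and the implication holds for uniform learning of arbitrary classes relative to the halting problem (Theorem 14).

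More generally, let two sets of samplings be closed downward under Turing reducibility, the second also under join with the halting problem. Uniform learnability extends from the first to the second exactly when every recursive tree with a path computable from a member of the second has a path computable from a member of the first (Theorem 16). In particular, the hyperarithmetical samplings do not suffice to guarantee uniform learnability from all infinite samplings, whereas the samplings recursive in Kleene's $\mathcal O$ do (Corollary 17).

## 2 Preliminaries

### 2.1 Notations

For recursion theory we follow [Rog67]. The set of natural numbers is $N$, and intervals are subsets of $N$. We write $\chi_S$ for the characteristic function of $S$, and $2S$ for $\{2x\mid x\in S\}$. The symbol $\supset$ denotes proper inclusion. By $S=^aS'$ and $S=^*S'$ we mean that the symmetric difference has at most $a$ elements and finitely many elements, respectively. "Almost all" means all but finitely many.

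We fix an acceptable programming system $\varphi$ with step-counting functions $\Phi$. The domain of $\varphi_e$ is $W_e$, and $W_{e,s}$ is the part enumerated within $s$ steps. The halting problem is $K=\{x\mid x\in W_x\}$. Turing reducibility and join are denoted by $\le_T$ and $\oplus$. The coding $\langle i,j,k\rangle$ of triples is a recursive bijection, increasing in each argument. The binary strings in length-lexicographic order are $\delta_0,\delta_1,\ldots$, so that $|\delta_k|\le k$. An *order function* is a recursive, nondecreasing, unbounded function from $N$ to $N$.

INF, REinf and RECinf consist of the infinite sets, the infinite r.e. sets and the infinite recursive sets, respectively. A superscript $D$ denotes relativization to the oracle $D$.

A *tree* is a set of finite sequences of numbers closed under initial segments. A *path* is an infinite sequence all of whose finite initial segments are in the tree.

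### 2.2 Preliminaries for Learning

We consider sequences of numbers and pause symbols $\#$. The set of numbers in a sequence $\sigma$ is $\mathrm{content}(\sigma)$, and $\sigma$ is *over* $X$ if $\mathrm{content}(\sigma)\subseteq X$. A *text* for $X$ is an infinite sequence $T$ with content $X$. Its initial segment of length $n$ is $T[n]$. A *learner* $\mathbf M$ is a total recursive map from finite sequences to $N$. It *converges* on $T$ to $e$ if $\mathbf M(T[n])=e$ for almost all $n$.

We use two known facts. The first is the locking sequence lemma, which holds for arbitrary sets $X$.

**Proposition 1.** [BB75, CL82]

(a) *If $\mathbf M$ converges on every text for $X$, then there is a $\sigma$ over $X$ such that $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for all $\tau$ over $X$. Such a $\sigma$ is called a stabilizing sequence for $\mathbf M$ on $X$.*

(b) *Suppose that, on every text for $X$, almost all conjectures of $\mathbf M$ generate supersets of $X$. Then there is a $\sigma$ over $X$ such that $X\subseteq W_{\mathbf M(\sigma\tau)}$ for all $\tau$ over $X$.*

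**Proposition 2.** [Bar74, CS83] *No algorithm, reading the values of an arbitrary recursive $g:N\to\{0,1\}$, always outputs a sequence of programs almost all of which compute $g$. Nor does any algorithm always converge to a program computing $g$ on almost all arguments.*

## 3 Definitions for Learning from Samplings

The *rank* of $x\in L$ is $r_L(x)=\mathrm{card}(L\cap[0,x))$. Let $p_L$ be the inverse of $r_L$; it is partial if $L$ is finite. For a sampling $A\subseteq N$, the *$A$-sampling* of $L$ is the image $p_L(A)$. We abbreviate $p_{W_e}$ and $r_{W_e}$ to $p_e$ and $r_e$. With oracle $K$, one can decide whether $p_e(b)$ or $r_e(x)$ is defined and compute its value. As in [JK10], all target languages are infinite and r.e.

**Definition 3.** [JK10]

(a) For $X\subseteq L$, $\mathbf M$ **Bc**-*learns $L$ from $X$* if, on every text for $X$, almost all its conjectures $e$ satisfy $X\subseteq W_e\subseteq L$. It **Ex**-*learns $L$ from $X$* if it also converges on every such text. Below, $\mathbf I$ stands for **Ex** or **Bc**.

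(b) $\mathcal L\in\mathbf{SublangI}_A$ if some learner $\mathbf I$-learns every $L\in\mathcal L$ from $p_L(A)$.

(c) For a set $\mathcal A$ of samplings, $\mathcal L\in\mathbf{SublangI}_{\mathcal A}$ if $\mathcal L\in\mathbf{SublangI}_A$ for every $A\in\mathcal A$. If one learner works for all $A\in\mathcal A$, then $\mathcal L\in\mathbf{UniSublangI}_{\mathcal A}$.

(d) $\mathbf{SublangEx}^a_A$ is defined like $\mathbf{SublangEx}_A$, except that the final conjecture $e$ need only satisfy $W_e=^aZ$ for some $Z$ with $p_L(A)\subseteq Z\subseteq L$.

The next notion asks the learner to recover the unseen part of the language too, up to finitely many errors.

**Definition 4.** A sampling $B$ is *universal* if there is a learner which, for every $L\in\mathrm{REinf}$ and every text for $p_L(B)$, converges to an $e$ with $W_e=^*L$.

The full sampling $N$ is not universal. Indeed, if $\sigma$ is a stabilizing sequence on $N$ with content in $[0,n)$, then the learner fails on $N$ or on $[0,n)\cup 2N$.

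## 4 Results

We first construct the sampling for the main theorem. In the following proposition, a block of level $\langle i,j,k\rangle$ should be read as the message "$\delta_k$ is an initial segment of $\chi_D$". Parts (b) and (c) say that the sampling of every infinite r.e. language contains every true message at arbitrarily high levels, and false messages only at low levels. Step 2 of the construction treats pairs of languages in turn, as does the colouring in [CKP26b, Proposition 4.1]. Here it must act on ranks shared by all languages.

**Proposition 5.** *Let $h$ be an order function and let $K\le_TD$. There are an infinite set $B\le_TD$ and an r.e. set of pairs $(m,F)$, where $F$ is an explicitly given finite set called a block of level $m$, with the following properties. In (b) and (c), $m=\langle i,j,k\rangle$.*

(a) *$\mathrm{card}([0,n)-B)\le h(n)$ for all $n$.*

(b) *If $W_i$ is infinite and $\delta_k$ is an initial segment of $\chi_D$, then $p_i(B)$ includes a block of level $m$.*

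(c) *If $e\le m$ and $\delta_k$ is not an initial segment of $\chi_D$, then $p_e(B)$ includes no block of level $m$.*

(d) *If $W_i$ is infinite and $p_i(B)\subseteq p_j(B)$, then $p_i(b)=p_j(b)$ for almost all $b$, and $p_i(B)=p_j(B)$.*

(e) *$D\le_TB\oplus K$.*

*Proof.* We may assume $h(n)\le n/2$, so that (a) makes $B$ infinite. Define recursive sequences by $u_0=v_0=0$ and

$$u_{m+1}=u_m+(m+1)(u_m+1)+2,\qquad t_m=m+\min\{t\mid h(t)\ge u_{m+1}\},$$

$$s_m=t_m+v_m+1,\qquad v_{m+1}=v_m+s_m+2.$$

For $m=\langle i,j,k\rangle$, wait until $(u_m+1)s_m$ distinct elements have been enumerated into $W_i$. Divide these, in order of appearance, into $u_m+1$ disjoint sets of size $s_m$. They are the blocks of level $m$. If the wait never ends, level $m$ has no blocks. The blocks are thus enumerated without an oracle.

We build disjoint sets *In* and *Out* of ranks, both initially empty. Before stage $m$ we will have $\mathrm{card}(In)\le v_m$ and $\mathrm{card}(Out)\le u_m$.

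Stage $m=\langle i,j,k\rangle$:

1. If level $m$ has blocks, do the following.
   - If $\delta_k$ is an initial segment of $\chi_D$, take the first block $F$ of level $m$ with $r_i(F)\cap Out=\emptyset$, and add $r_i(F)$ to *In*.
   - Otherwise, for each block $F$ of level $m$ and each $e\le m$ with $F\subseteq W_e$, add to *Out* the least member of $r_e(F)-In-[0,t_m)$.
2. Call $b$ a *witness* if $b\notin Out$, $p_i(b)$ is defined, and either
   - (i) $p_i(b)\notin W_j$, or
   - (ii) $p_i(b)=p_j(c)$, where $c\ne b$, $c\ge t_m$ and $c\notin In$.

   If there is a witness, add the least one to *In*. If it is of type (ii), also add its $c$ to *Out*.
3. Let $z_m$ be the least number $\ge t_m$ outside $In\cup Out$. Add it to *In* if $m\in D$, and to *Out* otherwise.

End stage $m$

The first choice in step 1 is possible because the $u_m+1$ sets $r_i(F)$ are disjoint. The second is possible because $\mathrm{card}(r_e(F))=s_m>t_m+v_m$. The stage keeps *In* and *Out* disjoint. It adds at most $s_m+2$ numbers to *In* and at most $(m+1)(u_m+1)+2$ to *Out*, so the bounds are preserved.

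Let $B$ consist of the numbers never added to *Out*. Parts (b) and (c) follow directly from step 1.

Stage $m$ adds to *Out* only numbers $\ge t_m$, and $t_m$ is strictly increasing. If $n\le t_0$, then $[0,n)\subseteq B$. Otherwise, take the largest $m$ with $t_m<n$. Then $\mathrm{card}([0,n)-B)\le u_{m+1}\le h(t_m)\le h(n)$. This proves (a).

For (d), note that $W_j$ is infinite. Suppose that $p_i(b)\neq p_j(b)$ for infinitely many $b$. At step 2 of stage $\langle i,j,0\rangle$, the sets *In* and *Out* are finite, and the partial map $b\mapsto r_j(p_i(b))$ is injective. So almost all these $b$ are witnesses. The least witness $b$ then satisfies $p_i(b)\in p_i(B)-p_j(B)$, a contradiction. Hence $p_i$ and $p_j$ agree on some $[n,\infty)$. The sets $p_i(B)\subseteq p_j(B)$ therefore agree from $p_i(n)$ on, and each has $\mathrm{card}(B\cap[0,n))$ elements below $p_i(n)$. So they are equal.

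Next we show that $B\le_TD$. For this we do not need to decide whether a witness exists. We claim that *membership* in *In* and *Out* after any given step is decidable with oracle $D$, uniformly in the step. Proceed by recursion on the steps. In steps 1 and 3, the numbers added can be computed using $D$ and finitely many membership queries about the preceding step. In step 2, the same resources decide whether a given $b$ is a witness, and hence whether it is the least witness. Moreover, $c$ is added to *Out* in step 2 iff $r_i(p_j(c))$ is defined and is the least witness. This proves the claim. Since $t_m\ge m$, a number $z$ is in $B$ iff it is outside *Out* after stage $z$. Thus $B\le_TD$.

Finally, $|\delta_k|\le\langle i,j,k\rangle$. So the procedure just described computes $z_m$ from $K$ and $D\cap[0,m)$. As $m\in D$ iff $z_m\in B$, part (e) follows by recursion on $m$. ∎

We can now prove the main result.

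**Theorem 6.** *For every order function $h$ there is a sampling $B\le_TK$ such that*

(a) *$B$ omits at most $h(n)$ of the first $n$ ranks, for all $n$;*

(b) *$B$ is universal;*

(c) *$\mathrm{REinf}\in\mathbf{SublangBc}_B$.*

*Proof.* We prove (b) and (c) for every $B$ given by Proposition 5. The theorem is the case $D=K$.

Fix an oracle machine $\Psi$ which, with oracle $D$ and input $(e,x)$, decides whether $x\in p_e(B)$. Say that $\sigma$ *excludes $x$ from $e$* if, for some $m=\langle i,j,k\rangle$ with $e\le m\le|\sigma|$,

- a block of level $m$, enumerated within $|\sigma|$ steps, is included in $\mathrm{content}(\sigma)$, and
- $\Psi(e,x)$ answers "no" within $|\sigma|$ steps when its queries are answered by $\delta_k$, and makes no query beyond $\delta_k$.

This relation is recursive, and it persists when $\sigma$ is extended. Let $\mathbf M(\sigma)$ be the least $e$ from which $\sigma$ excludes no member of $\mathrm{content}(\sigma)$. This is defined, as $e=|\sigma|+1$ qualifies.

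Let $L=W_i$ be infinite, and let $T$ be a text for $X=p_i(B)$. We make two observations.

(1) *If $x\notin p_e(B)$, then almost all $T[n]$ exclude $x$ from $e$.* Choose an initial segment $\delta_k$ of $\chi_D$ covering the queries of $\Psi(e,x)$, and choose $j$ with $\langle i,j,k\rangle\ge e$. By Proposition 5(b), $X$ includes a block of this level.

(2) *If $X\subseteq p_e(B)$ and $T[n]$ excludes $x$ from $e$, then $x\notin p_e(B)$.* The block used has level at least $e$ and is included in $p_e(B)$. By Proposition 5(c), its string $\delta_k$ is an initial segment of $\chi_D$. So the answer of $\Psi$ is correct.

By (1) and (2), $\mathbf M$ converges on $T$ to the least $e$ with $X\subseteq p_e(B)$. Such an $e$ exists, since $i$ is one. By Proposition 5(d), $p_e$ and $p_i$ agree almost everywhere, so $W_e=^*L$. This proves (b).

For (c), on input $\sigma$ compute $e=\mathbf M(\sigma)$ and output a grammar for

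$$W_e-\{x\le|\sigma|\mid \sigma\text{ excludes }x\text{ from }e\}.$$

Once $\mathbf M$ has converged, this set includes $X$, by (2). The finitely many members of $W_e-L$ lie outside $X=p_e(B)$, so by (1) they are eventually all removed. ∎

The same proof gives two variants. Part (b) applies, for example, to the infinite context-free languages.

**Corollary 7.**

(a) *Let $B$ be as constructed for Theorem 6. Suppose that every $x\in L$ is presented, together with the bit $\chi_B(r_L(x))$. Then one learner converges to an exact grammar for $L$, for every $L\in\mathrm{REinf}$.*

(b) *Let $\mathcal L=\{L_0,L_1,\ldots\}$ be a uniformly recursive family of infinite languages, and let $h$ be an order function. There is a recursive $B$, omitting at most $h(n)$ of the first $n$ ranks, from which $\mathcal L$ is identifiable up to finite variants. Moreover, $\mathcal L\in\mathbf{SublangEx}_B$.*

*Proof.* (a) Run $\mathbf M$ on the examples with bit 1. Use the blocks among these also to run, in the same manner, an oracle machine deciding $x\in W_e$. Reject $e$ if it answers "no" for some presented $x$. As in (1) and (2), the learner converges to the least $e$ with $p_L(B)\subseteq p_e(B)$ and $L\subseteq W_e$. Since $p_L$ and $p_e$ agree almost everywhere, counting elements gives $L=W_e$.

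(b) Perform only step 2 of the construction, with $L_i$ in place of $W_i$. No oracle is needed, and parts (a) and (d) of Proposition 5 still hold. The sets $p_{L_e}(B)$ are uniformly recursive, so a learner can find in the limit the least $e$ with $p_L(B)\subseteq p_{L_e}(B)$. Then $L_e=^*L$, and a grammar for $p_{L_e}(B)=p_L(B)$ meets Definition 3. ∎

The next theorem shows that neither the oracle nor the rate in Theorem 6 can be improved.

**Theorem 8.**

(a) *A Turing degree contains a universal sampling iff it is $\ge\mathbf 0'$.*

(b) *If $B$ is universal, then there is an order function $h$ with $\mathrm{card}([0,n)-B)\ge h(n)$ for all $n$.*

*Proof.* (a) Let $\mathbf M$ witness that $B$ is universal. Take a one-to-one recursive enumeration $k_0,k_1,\ldots$ of $K$, and let

$$L=\{s\mid(\exists t>s)[k_t<k_s]\}$$

be its deficiency set [Dek54]. This set is r.e. and coinfinite. It is infinite because $K$ is not recursive. Let $\sigma$ be a stabilizing sequence for $\mathbf M$ on $p_L(B)$, with content in $[0,n_0)$. Then $W_{\mathbf M(\sigma)}=^*L$.

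Given $n\ge n_0$, consider each $F\subseteq[0,n)$ which agrees with $L$ below $n_0$, and put $L'=F\cup[n,\infty)$. The sequence $\sigma$ is over $p_{L'}(B)$, and $L'$ is cofinite. Hence some $\tau_F$ over $p_{L'}(B)$ satisfies $\mathbf M(\sigma\tau_F)\ne\mathbf M(\sigma)$. With oracle $B$ we can find such a $\tau_F$ for each $F$. Let $f(n)\ge n$ bound all numbers occurring in them.

We claim that $[n,f(n)]\not\subseteq L$. Otherwise, for $F=L\cap[0,n)$, the sets $L'$ and $L$ agree up to $f(n)$. Then $\tau_F$ is over $p_L(B)$, contrary to the choice of $\sigma$.

To decide whether $x\in K$, find $n\ge n_0$ with $k_s>x$ for all $s\in[n,f(n)]$. One of these $s$ is outside $L$, so $x\in K$ iff $x\in\{k_0,\ldots,k_{f(n)}\}$. Thus $K\le_TB$.

Conversely, let $K\le_TD$, and take $B\le_TD$ from Proposition 5. It is universal by the proof of Theorem 6. Hence $K\le_TB$, and Proposition 5(e) gives $D\le_TB$.

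(b) Let $\mathbf M$ witness that $B$ is universal. Let $\sigma$ be a stabilizing sequence for $\mathbf M$ on $p_N(B)=B$, with content in $[0,n_0)$. Then $W_{\mathbf M(\sigma)}$ is cofinite. For $n\ge n_0$, the learner must also succeed on the coinfinite language $[0,n_0)\cup\{2x\mid x\ge n\}$. So $\mathbf M(\sigma\tau)\ne\mathbf M(\sigma)$ for some $\tau$ over $(B\cap[0,n_0))\cup[n,\infty)$.

Such a $\tau$ can be found recursively from $n$. It cannot be over $B$, so it contains a number $\ge n$ outside $B$. We therefore obtain a recursive sequence $n_0<n_1<\cdots$ with $[n_k,n_{k+1})\not\subseteq B$ for all $k$. Take $h(n)=\mathrm{card}\{k\ge1\mid n_k\le n\}$. ∎

The number of errors cannot be bounded. Also, even for Theorem 6(c), the sampling can be neither r.e. nor co-r.e.

**Theorem 9.** *Let $B$ be infinite.*

(a) *$\mathrm{REinf}\notin\mathbf{SublangEx}^a_B$ for every $a\in N$.*

(b) *If $B$ is r.e. or co-r.e., then $\mathrm{REinf}\notin\mathbf{SublangBc}_B$.*

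*Proof.* For recursive $R$, let $L_R=\{2x+\chi_R(x)\mid x\in N\}$.

First let $B$ be r.e., and take a recursive subset $\{y_0<y_1<\cdots\}$ of $B$. From the values of a recursive $g:N\to\{0,1\}$ we can generate a text for the $B$-sampling of $L_R$, where $R=\{y_n\mid g(n)=1\}$. Translate a conjecture $e$ into the program which, on input $n$, waits for $2y_n$ or $2y_n+1$ to appear in $W_e$ and outputs 0 or 1 accordingly. A learner violating (a) or (b) would then contradict Proposition 2.

Now let $B$ not be r.e. The increasing text $T$ for $2B$ is a text for the $B$-sampling of $L_R$ whenever $R\cap B=\emptyset$. Put $V_e=\{x\mid 2x\in W_e\}$. If $B-V_e$ is finite, then $V_e-B$ is infinite, as otherwise $B$ would be r.e.

For (a), a successful learner converges on $T$ to an $e$ with $B-V_e$ finite. It then fails on $L_R$, where $R$ consists of $a+1$ members of $V_e-B$.

For (b), let $B$ be co-r.e. and suppose $\mathbf M$ is successful. The sequence $e_n=\mathbf M(T[n])$ is $K$-recursive, so it has a recursive approximation $e_n=\lim_te_{n,t}$. There is an $n_0$ with $B\subseteq V_{e_n}$ for all $n\ge n_0$. For each pair $(n,k)$ with $n\ge n_0$ in turn, search for $t\ge k$ and $x\in V_{e_{n,t}}-B$, with $x$ larger than all numbers chosen before, and put $x$ into $R$. Each search is effective and terminates. So $R$ is recursive and disjoint from $B$. Taking $k$ large shows that $R$ meets $V_{e_n}$ for each $n\ge n_0$. Hence $W_{e_n}\not\subseteq L_R$ for all $n\ge n_0$, a contradiction. ∎

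We now consider the extension problem, beginning with the question about recursive and r.e. samplings. The difficulty is that an infinite r.e. sampling has many infinite recursive subsets, on all of which the learner must succeed. We use the fact that ranks in an r.e. language can change as it is enumerated. The requirement in the next proposition resembles that for Lachlan's major subsets [Lac68].

**Proposition 10.** *There are disjoint recursive sets $Z=\{z_0<z_1<\cdots\}$ and $C$, with $z_0>0$, an r.e. set $S\supseteq Z\cup C$, and an infinite r.e. set $A$ such that*

(a) *$p_S(A)$ is r.e., includes $Z$, and is disjoint from $C$;*

(b) *if $R$ is co-r.e. and $p_S(R)\cap Z$ is infinite, then $p_S(R)\cap C$ is infinite.*

*Proof.* Let $w_n=1+2+\cdots+(n+1)$. Divide $N$ into consecutive intervals. Interval $n$ consists of $n+1$ *spare* numbers $y_{n,0},\ldots,y_{n,n}$, followed by $2w_n+1$ numbers, the middle one of which is $z_n$. Let $C=\bigcup_n(z_n,z_n+w_n]$.

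Initially $S$ consists of all numbers which are not spare. Let $a_n$ be the rank of $z_n$ in this initial set. Let $d_{n,s}$ count the spare numbers of intervals $0,\ldots,n$ added to $S$ before stage $s$. At stage $s$, for all $e\le n\le s$, add $y_{n,e}$ to $S$ if it is not yet there and

$$(a_n+d_{n,s},\,a_n+w_n]\subseteq W_{e,s}.$$

Let $d_n=\lim_sd_{n,s}$. Then $d_n\le w_n$, and

$$p_S(a_n+d_n+k)=z_n+k\qquad\text{for }-w_n\le k\le w_n.\tag{$*$}$$

Put $A=\bigcup_n[a_n,a_n+d_n]$. By $(*)$, $p_S(A)=\bigcup_n[z_n-d_n,z_n]$. Both sets are r.e., because $d_{n,s}$ is nondecreasing in $s$. This gives (a).

For (b), let $R=N-W_e$, and let $n\ge e$ satisfy $z_n\in p_S(R)$. This means that $a_n+d_n\notin W_e$. If $y_{n,e}$ entered $S$ at some stage $s$, we would have $d_{n,s}<d_n\le w_n$, and hence $a_n+d_n\in W_e$. So $y_{n,e}$ never enters $S$. It follows that $R$ meets $(a_n+d_n,a_n+w_n]$. By $(*)$, $p_S(R)$ contains a member of $C$ in interval $n$. ∎

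Recursive sets are co-r.e., so the following theorem answers the question of [JK10] for both criteria, uniform or not.

**Theorem 11.** *Let $\mathcal A$ be the set of infinite co-r.e. samplings. There is an infinite r.e. sampling $A$ with $\mathbf{UniSublangEx}_{\mathcal A}-\mathbf{SublangBc}_A\ne\emptyset$.*

*Proof.* Take $Z,C,S,A$ from Proposition 10. For each $c$ such that $\varphi_c$ is total and $\{0,1\}$-valued, let

$$f_c(x)=\begin{cases}\varphi_c(n)&\text{if }x=z_n,\\ c+1&\text{if }x\in C\text{ and }x>c,\\ 0&\text{otherwise.}\end{cases}$$

Let $\mathcal L$ consist of the languages $L_c=\{x^2+f_c(x)\mid x\in S\}$. Since $f_c(x)\le x$, the number $x^2+f_c(x)$ increases with $x$ and determines both $x$ and $f_c(x)$. Thus the $R$-sampling of $L_c$ is $\{x^2+f_c(x)\mid x\in p_S(R)\}$.

The learner acts as follows. If it sees a datum with $x\in C$ and $f_c(x)>0$, it reads off $c$ and outputs a fixed grammar for $L_c$ from then on. Until then, it conjectures the union of $\{x^2\mid x\in S-(Z\cup C)\}$ with the finite set of data having $x\in Z\cup C$. It changes its grammar only when this finite set grows.

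Let $R\in\mathcal A$. If the learner never reads off $c$, then $p_S(R)\cap C$ is finite. By Proposition 10(b), so is $p_S(R)\cap Z$. In either case the learner converges to a correct conjecture.

Suppose that $\mathcal L\in\mathbf{SublangBc}_A$. By Proposition 10(a), a text for the $A$-sampling of $L_c$ can be generated from the values of $\varphi_c$, without knowing $c$. A correct conjecture contains $z_n^2+\varphi_c(n)$ and omits $z_n^2+1-\varphi_c(n)$, for every $n$. So it translates effectively into a program for $\varphi_c$. This contradicts Proposition 2. ∎

For the positive results we use locking sequences which are allowed to disregard finitely many data. Fix a learner $\mathbf M$ and $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}\}$.

A *condition* is a pair $q=(\sigma,m)$ with $\mathrm{content}(\sigma)\subseteq[0,m)$. It is *over $X$* if $\sigma$ is, and we then put

$$X_q=\mathrm{content}(\sigma)\cup(X\cap[m,\infty)).$$

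A condition $(\sigma\tau,m')$ *extends* $q$ if $m'\ge m$ and every number in $\tau$ occurs in $\sigma$ or is $\ge m$. Extension is transitive. We identify conditions with their codes in a fixed effective numbering.

Let $q=(\sigma,m)$ be over $X\subseteq L$. It is *stable* on $X$ if $\mathbf M(\sigma\tau)=\mathbf M(\sigma)$ for all $\tau$ over $X_q$. It is *locking* for $(X,L)$ if $X_q\subseteq W_{\mathbf M(\sigma\tau)}\subseteq L$ for all $\tau$ over $X_q$ and, when $\mathbf I=\mathbf{Ex}$, it is also stable. Call $(X,L)$ *good* if every condition over $X$ has a locking extension over $X$.

The next proof adapts the normal form of Fulk [Ful90] for **Ex**. For **Bc** it adapts the device of unions and intersections used to make learners independent of the order of the data [CCJS07, DK20].

**Proposition 12.** *There is a learner $\mathbf M'$ which $\mathbf I$-learns $L$ from $X$ whenever $(X,L)$ is good.*

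*Proof.* On an input of length $n$ with content $Y$, the learner considers the conditions $q=(\sigma,m)$ over $Y$ with code at most $n$. For each, it computes the finite set

$$H_q=\{\mathbf M(\sigma\tau)\mid\tau\text{ is over }Y_q,\ |\tau|\le n\}.$$

Suppose that the input comes from a text for $X$, and that $(X,L)$ is good.

For **Ex**, the learner takes the least considered $q$ with $H_q=\{\mathbf M(\sigma)\}$, and outputs a canonical grammar for $W_{\mathbf M(\sigma)}\cup(Y\cap[0,m))$. If there is no such $q$, it outputs 0. Its choice converges to the least condition $q=(\sigma,m)$ stable on $X$, and its grammars converge too. For $x\in X_q$, the condition $(\sigma x,\max(m,x+1))$ has a locking extension. By stability, the conjecture of $\mathbf M$ there is $\mathbf M(\sigma)$. So $x\in W_{\mathbf M(\sigma)}\subseteq L$, and the final grammar is correct.

For **Bc**, let $P_q=\bigcap_{e\in H_q}W_e$ and $U_q=\bigcup_{e\in H_q}W_e$. The learner outputs a grammar for

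$$Y\ \cup\ \bigcup_q\Bigl(P_q\cap\bigcap_{r<q}U_r\Bigr),$$

where $q$ and $r$ range over the considered conditions. Fix a locking condition $q_0$. For each of the finitely many $r<q_0$ over $X$, fix a locking extension $r'$. For all large $n$, $q_0$ and all these $r$ are considered, and

$$P_r\subseteq L,\qquad X_{r'}\subseteq U_r,\qquad X_{q_0}\subseteq P_{q_0}\subseteq U_{q_0}\subseteq L.$$

A term of the union with $q\le q_0$ lies in $P_q\subseteq L$. A term with $q>q_0$ lies in $U_{q_0}\subseteq L$. The term for $q_0$ includes $X_{q_0}\cap\bigcap_rX_{r'}$, a fixed cofinite subset of $X$. The rest of $X$ is eventually in $Y$. So almost all conjectures are correct. ∎

Let $q=(\sigma,m)$ and $q'=(\sigma',m')$ be conditions over $L$. Call $(q,q')$ a *bad step* for $L$ if $q'$ extends $q$, $\sigma'$ contains a number $\ge m$, and some initial segment $\rho$ of $\sigma'$ with $|\rho|\ge|\sigma|$ satisfies one of the following:

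- $W_{\mathbf M(\rho)}\not\subseteq L$;
- $\mathrm{content}(\sigma')\not\subseteq W_{\mathbf M(\rho)}$;
- $\mathbf I=\mathbf{Ex}$ and $\mathbf M(\rho)\ne\mathbf M(\sigma)$.

For r.e. $L$, the set of bad steps is r.e. in $K$. A *bad chain* is an infinite sequence of conditions in which every two consecutive members form a bad step.

**Proposition 13.** *Let $L\in\mathrm{REinf}$ and $K\le_TD$.*

(a) *If $X\subseteq L$ is infinite and r.e. in $D$, and $(X,L)$ is not good, then $D$ computes a bad chain for $L$.*

(b) *If $D$ computes a bad chain for $L$, then there is an infinite $A\le_TD$ such that $\mathbf M$ does not $\mathbf I$-learn $L$ from $p_L(A)$.*

*Proof.* (a) Suppose that $q=(\sigma,m)$ is over $X$ and is not locking, as shown by some $\tau$ over $X_q$. Append to $\sigma\tau$ a member of $X_q-W_{\mathbf M(\sigma\tau)}$, if there is one, and then a member of $X\cap[m,\infty)$. With a sufficiently large $m'$, this gives a bad step from $q$ to a condition over $X$. Now start from a condition over $X$ with no locking extension, and repeatedly search for a bad step to a condition over $X$. Every search succeeds and is effective in $D$.

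(b) Let $(\sigma_n,m_n)$, $n\in N$, be the chain. The $m_n$ are strictly increasing, and $T=\bigcup_n\sigma_n$ is a text for an infinite $Y\subseteq L$. Since $Y\cap[0,m_n)=\mathrm{content}(\sigma_n)$, both $Y$ and $A=r_L(Y)$ are recursive in $D$. If $\mathbf M$ succeeded on $T$, only finitely many steps of the chain could be bad. ∎

Theorem 11 therefore depends on nonrecursive targets in the uniform explanatory case, and its uniform version does not relativize to $K$.

**Theorem 14.**

(a) *If $K\le_TD$, then $\mathbf{UniSublangI}_{\mathrm{RECinf}^D}=\mathbf{UniSublangI}_{\mathrm{REinf}^D}$.*

(b) *A class of recursive languages is in $\mathbf{UniSublangEx}_{\mathrm{RECinf}}$ iff it is in $\mathbf{UniSublangEx}_{\mathrm{REinf}}$.*

*Proof.* Let $\mathbf M$ learn the class uniformly from the smaller set of samplings. Let $L$ be in the class, let $B$ be in the larger set, and put $X=p_L(B)$. By Proposition 12, it suffices to show that $(X,L)$ is good.

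In (a), $X$ is r.e. in $D$, so this follows from Proposition 13.

In (b), $X$ is r.e., and every infinite recursive subset of $L$ is $p_L(A)$ for some $A\in\mathrm{RECinf}$. Suppose a condition over $X$ had no stable extension over $X$. Searching only for mind changes, as in Proposition 13(a), we would obtain a recursive bad chain. It gives a text for an infinite recursive subset of $L$ on which $\mathbf M$ diverges, which is impossible.

It remains to see that a stable $q=(\sigma,m)$ is locking. Let $x\in X_q$. The infinite r.e. set $X_q$ has an infinite recursive subset $Y\supseteq\mathrm{content}(\sigma)\cup\{x\}$. On a text for $Y$ beginning with $\sigma$, $\mathbf M$ converges to $\mathbf M(\sigma)$. Hence $x\in W_{\mathbf M(\sigma)}\subseteq L$. ∎

To show that trees are the exact obstacle to extending learners, we attach a class of languages to every tree $\mathcal T$. Identify the finite sequences of numbers effectively with the odd numbers, and let $E=2N$. Let $\mathcal L_{\mathcal T}$ consist of $2N$ and all languages

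$$2(E\cup F)\cup G,$$

where $F\subseteq\mathcal T$ is a finite set of pairwise comparable sequences and $G$ is a finite set of odd numbers. For a path $P$, let $B_P$ consist of $E$ and all finite initial segments of $P$. Note that $B_P$ and $P$ have the same Turing degree.

**Proposition 15.**

(a) *If $P$ is a path of $\mathcal T$, then $\mathcal L_{\mathcal T}\notin\mathbf{SublangBc}_{B_P}$.*

(b) *If $\mathcal T$ is recursive, then one learner* **Ex**-*learns $\mathcal L_{\mathcal T}$ from every sampling which is r.e. in some oracle computing no path of $\mathcal T$.*

*Proof.* (a) Suppose that $\mathbf M$ **Bc**-learns $2N$ from its sampling $2B_P$. Take $\sigma$ from Proposition 1(b), with content in $[0,n)$. Let $F$ consist of the odd members of $B_P$ below $n$, and let

$$L=2(E\cup F)\cup\{2x+1\mid x<n,\ x\notin B_P\}.$$

For $x<n$, exactly one of $2x$ and $2x+1$ is in $L$, and it is $2x$ iff $x\in B_P$. All other members of $L$ lie in $2E$. Hence $\mathrm{content}(\sigma)\subseteq p_L(B_P)\subseteq 2B_P$. On a text for $p_L(B_P)$ beginning with $\sigma$, almost all conjectures of $\mathbf M$ include $2B_P$, which is not a subset of $L$.

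(b) Let $Y$ be the set of odd $x$ such that $2x$ has appeared. While $Y$ consists of pairwise comparable members of $\mathcal T$, conjecture the union of $2E$ with the data outside $2E$, changing the grammar only when this set changes. Otherwise conjecture $2N$, which is then the only possible target.

This learner succeeds unless $Y$ grows to an infinite set of pairwise comparable members of $\mathcal T$. All targets are recursive, so if the sampling is r.e. in $D$, then so is the final $Y$. In the exceptional case, $D$ would compute a path of $\mathcal T$. ∎

Call a nonempty $\mathcal A\subseteq\mathrm{INF}$ *Turing-closed* if it contains every infinite set recursive in one of its members.

**Theorem 16.** *Let $\mathcal A$ and $\mathcal B$ be Turing-closed, and suppose that $B\oplus K\in\mathcal B$ for all $B\in\mathcal B$. The following are equivalent.*

(a) $\mathbf{UniSublangEx}_{\mathcal A}\subseteq\mathbf{UniSublangEx}_{\mathcal B}$.

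(b) $\mathbf{UniSublangBc}_{\mathcal A}\subseteq\mathbf{UniSublangBc}_{\mathcal B}$.

(c) $\mathbf{UniSublangEx}_{\mathcal A}\subseteq\mathbf{SublangBc}_{\mathcal B}$.

(d) *Every recursive tree with a path recursive in a member of $\mathcal B$ has a path recursive in a member of $\mathcal A$.*

*Proof.* Each of (a) and (b) implies (c). If a tree $\mathcal T$ with path $P$ violates (d), then $B_P\in\mathcal B$, and $\mathcal L_{\mathcal T}$ violates (c) by Proposition 15.

Assume (d). Let $\mathbf M$ witness $\mathcal L\in\mathbf{UniSublangI}_{\mathcal A}$, and let $L\in\mathcal L$ and $B\in\mathcal B$. By Proposition 12, it suffices to show that $(p_L(B),L)$ is good. Suppose that it is not. By Proposition 13(a), $B\oplus K$ computes a bad chain for $L$.

Let $\kappa(x)=1+\Phi_x(x)$ for $x\in K$, and $\kappa(x)=0$ otherwise. Then $\kappa$ has the degree of $K$, and "$f=\kappa$" is a $\Pi^0_1$ property of $f$. As the bad steps are r.e. in $K$, there is a recursive predicate $Q$ such that $(q,q')$ is a bad step iff $Q(q,q',\kappa[s])$ holds for some $s$. Here $\kappa[s]$ is the sequence of the first $s$ values of $\kappa$.

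Consider the triples $(f,(q_n)_{n\in N},(s_n)_{n\in N})$ such that

$$f=\kappa\quad\text{and}\quad(\forall n)\,Q(q_n,q_{n+1},f[s_n]).$$

This is a $\Pi^0_1$ requirement, so the codes of these triples are the paths of a recursive tree. One path is recursive in $B\oplus K\in\mathcal B$. By (d), some $D\in\mathcal A$ computes a path. Then $D$ computes both $K$ and a bad chain for $L$. By Proposition 13(b), $\mathbf M$ fails on some infinite sampling $A\le_TD$. But $A\in\mathcal A$, a contradiction. ∎

We apply this using three classical facts [JM69, Sac90].

- For each $n$, some recursive tree has exactly one path, and this path has degree $\mathbf 0^{(n)}$.
- Some recursive tree has a path but no hyperarithmetical path.
- Every recursive tree with a path has a path recursive in Kleene's $\mathcal O$.

Following Calvert, Franklin and Turetsky [CFT21], call $D$ *high for paths* if it computes a path of every recursive tree which has one. Let $\mathbf U(\Gamma)$ denote $\mathbf{UniSublangI}_{\Gamma\cap\mathrm{INF}}$.

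**Corollary 17.** *For $\mathbf I\in\{\mathbf{Ex},\mathbf{Bc}\}$, we have $\mathbf U(\mathrm{RECinf}^D)=\mathbf U(\mathrm{INF})$ iff $D$ is high for paths. Moreover,*

$$\mathbf U(\Delta^0_1)\supset\mathbf U(\Sigma^0_1)\supset\mathbf U(\Delta^0_2)=\mathbf U(\Sigma^0_2)\supset\mathbf U(\Delta^0_3)=\mathbf U(\Sigma^0_3)\supset\cdots$$

$$\cdots\supset\mathbf U(\Delta^1_1)\supset\mathbf U(\mathrm{RECinf}^{\mathcal O})=\mathbf U(\mathrm{INF}).$$

*Proof.* The first assertion is Theorem 16 with $\mathcal B=\mathrm{INF}$. With the third fact, it gives the last equality. The other equalities are instances of Theorem 14(a). The first inclusion is proper by Theorem 11. The others are proper by Proposition 15, applied to the trees of the first two facts. ∎

Without uniformity, there is no nontrivial extension between Turing-closed sets.

**Proposition 18.** *For Turing-closed $\mathcal A$ and $\mathcal B$, $\mathbf{SublangI}_{\mathcal A}\subseteq\mathbf{SublangI}_{\mathcal B}$ iff $\mathcal B\subseteq\mathcal A$.*

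*Proof.* Sufficiency is immediate. Let $B\in\mathcal B-\mathcal A$, let $P=\chi_B$, and let $\mathcal T$ consist of the finite initial segments of $P$. By Proposition 15(a), $\mathcal L_{\mathcal T}\notin\mathbf{SublangBc}_{\mathcal B}$.

Fix $A\in\mathcal A$. Conjecturing the union of $2E$ with the data, as in Proposition 15(b), **Ex**-learns every target except possibly $2N$. If $A\subseteq B_P$, then $A-E$ is finite, since $A$ does not compute $P$. So this learner also succeeds on $2N$. Otherwise, fix $a\in A-B_P$, and let the learner switch to $2N$ on seeing $2a$. This happens exactly when the target is $2N$. Thus $\mathcal L_{\mathcal T}\in\mathbf{SublangEx}_{\mathcal A}$. ∎

## 5 Conclusion

A teacher who withholds a vanishing fraction of the examples, at ranks fixed in advance, can make every infinite r.e. language identifiable up to a finite variant. The set of withheld ranks must compute the halting problem, and it need compute nothing more. For Turing-closed sets of samplings, where the second set is also closed under join with $K$, the extension of uniform learners depends only on which recursive trees have paths computable from their members.

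Three questions remain. We do not know which Turing degrees contain an infinite $B$ with $\mathrm{REinf}\in\mathbf{SublangBc}_B$; Theorem 8 concerns convergence to a finite variant. We do not know whether Theorem 14(b) holds for **Bc**. Finally, it would be interesting to find the analogue of Theorem 16 when $\mathcal B$ is not closed under join with $K$. Theorem 11 suggests that the changing ranks in r.e. languages will matter there.

## References

[Bar74] J. Bārzdiņš. Two theorems on the limiting synthesis of functions. In *Theory of Algorithms and Programs, vol. 1*, pages 82–88. Latvian State University, 1974. In Russian.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[CCJS07] L. Carlucci, J. Case, S. Jain, and F. Stephan. Results on memory-limited U-shaped learning. *Information and Computation*, 205:1551–1573, 2007.

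[CFT21] W. Calvert, J. N. Y. Franklin, and D. Turetsky. Structural highness notions. arXiv:2109.07619, 2021.

[CKP26a] M. Charikar, J. Kleinberg, and C. Pabbaraju. Language identification with succinct machine-independent traces. arXiv:2607.12443, 2026.

[CKP26b] M. Charikar, J. Kleinberg, and C. Pabbaraju. Globally consistent coloring schemes for language identification. arXiv:2607.11606, 2026.

[CL82] J. Case and C. Lynes. Machine inductive inference and language identification. In *ICALP 1982*, volume 140 of *Lecture Notes in Computer Science*, pages 107–115. Springer, 1982.

[CS83] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[Dek54] J. C. E. Dekker. A theorem on hypersimple sets. *Proceedings of the American Mathematical Society*, 5:791–796, 1954.

[DK20] V. Doskoč and T. Kötzing. Cautious limit learning. In *Algorithmic Learning Theory (ALT 2020)*, 2020.

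[Ful90] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[JK08] S. Jain and E. Kinber. Learning and extending sublanguages. *Theoretical Computer Science*, 397:233–246, 2008.

[JK10] S. Jain and E. Kinber. Inductive inference of languages from samplings. In *Algorithmic Learning Theory (ALT 2010)*. Springer, 2010. doi:10.1007/978-3-642-16108-7_27.

[JM69] C. G. Jockusch and T. G. McLaughlin. Countable retracing functions and $\Pi^0_2$ predicates. *Pacific Journal of Mathematics*, 30:67–93, 1969.

[KW25] J. Kleinberg and F. Wei. Language generation and identification from partial enumeration: Tight density bounds and topological characterizations. arXiv:2511.05295, 2025.

[Lac68] A. H. Lachlan. On the lattice of recursively enumerable sets. *Transactions of the American Mathematical Society*, 130:1–37, 1968.

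[PSV26] B. Peng, A. Saberi, and G. Velegkas. Language identification in the limit with computational trace. 2026.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[Sac90] G. E. Sacks. *Higher Recursion Theory*. Springer, 1990.
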